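# Wigner surmises for mixed symmetry classes from averages over a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short derivation of the exact spacing distributions of the seven mixed ensembles of $2\times2$ and $4\times4$ random matrices studied by Schierenberg, Bruckmann, and Wettig. It covers every coupling $\lambda>0$ and includes all normalization constants. In each case the ensemble is a reweighted pure Gaussian ensemble, and the eigenvectors enter the weight only through one uniformly distributed unit vector. For the $4\times4$ transition that lifts the Kramers degeneracy, the integral of an exponential over a triangle then replaces the appeal to the Mehta–Pandey formula. Large matrices are not treated.

## I. Introduction

Random matrix theory describes the spectral fluctuations of chaotic quantum systems by the Gaussian orthogonal, unitary, and symplectic ensembles (GOE, GUE, GSE), with Dyson index $\beta=1,2,4$. A standard observable is the density $P(s)$ of the distance between neighboring levels, measured in units of its mean. For two levels it is the Wigner surmise

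$$P_\beta(s)=a_\beta s^\beta e^{-b_\beta s^2}.\tag{1.1}$$

Integrable systems are modeled instead by the Poisson law $P_0(s)=e^{-s}$.

Partly broken symmetry or integrability leads to mixed ensembles

$$H=H_\beta+\lambda H_{\beta'}.\tag{1.2}$$

Schierenberg, Bruckmann, and Wettig [1] gave the analog of Eq. (1.1) for seven of them. Six have two distinct levels, one for each pair $\beta<\beta'$ in $\{0,1,2,4\}$. The seventh is a $4\times4$ GSE matrix whose Kramers pairs are split by a GUE matrix. These exact formulas are the theorem of Ref. [1], and we prove all of them, for every $\lambda>0$. They are Eqs. (2.5), (2.10), and (2.21) below. The authors of Ref. [1] put their main emphasis on the close agreement of the formulas with simulations of large matrices. That is a numerical finding, supported by perturbation theory, and we make no claim about it.

The transitions Poisson–GOE and GOE–GUE were treated earlier by Lenz and Haake [2], and Poisson–GUE appears in Ref. [3]. See Ref. [4] for further history. The interpretation of a two-level spacing as the length of a Gaussian vector is also known [5–7]. For related transitions, Zypman [6] used polar coordinates and found the mean by doing the radial integral first. We adopt both ideas.

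For the seventh ensemble, Ref. [1] quotes the joint eigenvalue density of Mehta and Pandey [8,9]. Its proof uses the Harish-Chandra–Itzykson–Zuber integral, followed by an integration over the unperturbed spectrum. Kanazawa [10] obtains crossover densities by averaging the matrix density directly over the eigenvectors, using a different unitary group integral. Those methods apply to matrices of general size. We also average over the eigenvectors, but we need neither group integral.

The simplification comes from three observations.

1. The moduli of the entries of a $4\times4$ antisymmetric unitary matrix are determined by its first row. This reduces the seventh ensemble to an average over a triangle.
2. A Poisson spacing with a random sign is a Gaussian variable with random variance, a fact familiar in statistics [11]. Hence one argument gives all six two-level means.
3. In each two-level transition between Gaussian ensembles, the coordinates fall into two groups of which one is a plane. Only elementary one-dimensional integrals remain. For GOE–GSE this gives an error function in place of the Bessel integral of Ref. [1].

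Section II defines the ensembles and derives the distributions, and Sec. III is a summary. Two appendices convert our expressions to the special-function forms of Ref. [1]. The only result of random matrix theory that we quote is the eigenvalue density of the pure GUE.

## II. Spacing distributions for small matrices

### A. Preliminaries

The Poisson matrix is $H_0=\operatorname{diag}(0,p)$, where $p\ge0$ has density $e^{-p}$. The matrices $H_1,H_2,H_4$ are Hermitian with real, complex, and quaternion entries, respectively. Their independent real components are centered Gaussians, with variance $1$ on the diagonal and $1/2$ off it. The two terms in Eq. (1.2) are independent. We represent a quaternion by

$$c=\begin{pmatrix}c_0+ic_3&c_1+ic_2\\-c_1+ic_2&c_0-ic_3\end{pmatrix},\tag{2.1}$$

and regard complex numbers as quaternions with $c_1=c_2=0$. This produces the self-dual $4\times4$ versions of $H_0,H_1,H_2$ used in Ref. [1].

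In the six two-level cases, $H$ has diagonal entries $a,b$ and off-diagonal entry $c$. Its traceless part squares to $(b-a)^2/4+|c|^2$ times the identity. The spacing is therefore

$$S=|X|,\qquad X=(b-a,\,2c)\in\mathbb R^n,\qquad n=\beta'+1.\tag{2.2}$$

For $H_{\beta'}$ alone, $X$ is a vector $G$ of independent Gaussians of variance $2$. Its direction $u=G/|G|$ is uniform on the unit sphere and independent of $|G|$, and

$$\bar s_{\beta'}=\langle|G|\rangle=\sqrt\pi,\quad\frac4{\sqrt\pi},\quad\frac{16}{3\sqrt\pi}\qquad(\beta'=1,2,4).\tag{2.3}$$

Suppose a constant multiple $Y$ of $X$ has density $\pi^{-n/2}e^{-|y|^2}w(y)$, and put $R=\langle|Y|\rangle$. By polar coordinates, $s=|Y|/R$ has density

$$P(s)=\frac{2R^n}{\Gamma(n/2)}\,s^{\beta'}e^{-R^2s^2}\,\big\langle w(Rsu)\big\rangle_u.\tag{2.4}$$

This expression is already normalized and has unit mean.

We need one classical fact about $u$. Divide its coordinates into blocks of sizes $n_j$. Then the squared lengths $x_j$ of the blocks have density proportional to $\prod_jx_j^{n_j/2-1}$ on the simplex $x_j\ge0$, $\sum_jx_j=1$. Indeed, the squared block lengths $g_j$ of $G$ have density proportional to $\prod_jg_j^{n_j/2-1}e^{-g_j/4}$, which factorizes under $g_j=|G|^2x_j$. In particular:

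- **(i)** The coordinate $u_1$ has density proportional to $(1-u_1^2)^{(n-3)/2}$.
- **(ii)** For $n\ge3$, deleting two coordinates of $u$ leaves a vector whose length $r\in[0,1]$ has density $(n-2)r^{n-3}$.
- **(iii)** For a uniform unit vector in $\mathbb C^3$, the three squared moduli are uniform on the triangle $x_1+x_2+x_3=1$.

### B. Poisson to GOE, GUE, and GSE

For $H=H_0+\lambda H_{\beta'}$ the result is

$$P_{0\to\beta'}(s;\lambda)=Cs^{\beta'}e^{-D^2s^2}\int_0^\infty dp\;e^{-p-p^2/(4\lambda^2)}\,\chi\!\left(\frac{pDs}{\lambda}\right).\tag{2.5}$$

For $\beta'=1,2,4$, respectively,

$$\chi(z)=I_0(z),\quad\frac{\sinh z}{z},\quad\frac{z\cosh z-\sinh z}{z^3};\qquad C=2D^2,\quad\frac{4D^3}{\sqrt\pi},\quad\frac{8D^5}{\sqrt\pi}.\tag{2.6}$$

In all three cases

$$D=\frac{\bar s_{\beta'}}{2\lambda}\Big\langle\sqrt{\lambda^2+Tu_1^2}\Big\rangle,\tag{2.7}$$

where $T\ge0$ has density $e^{-T}$ and is independent of $u$. Appendix A evaluates this average.

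To prove these formulas, note that $X=pe_1+\lambda G$. The vector $Y=X/(2\lambda)$ is a shifted Gaussian for fixed $p$, so

$$w(y)=\int_0^\infty dp\;e^{-p-p^2/(4\lambda^2)+py_1/\lambda}.\tag{2.8}$$

By (i), $\langle e^{zu_1}\rangle$ equals $\chi(z)$ for $n=2,3$ and $3\chi(z)$ for $n=5$. Thus Eq. (2.4) is Eq. (2.5), with $D=R$.

To find the mean, give $p$ an independent random sign, which does not change the law of $|X|$. The signed variable has characteristic function $1/(1+k^2)=\langle e^{-Tk^2}\rangle$. It can therefore be realized as a centered Gaussian of variance $2T$. Given $T$, the first component of $X$ now has variance $2(\lambda^2+T)$ and the others have variance $2\lambda^2$. Hence, in distribution,

$$|X|=|G|\sqrt{\lambda^2+Tu_1^2}.\tag{2.9}$$

The two factors are independent, which gives Eq. (2.7).

### C. GOE to GUE, GOE to GSE, and GUE to GSE

Let $1\le\beta<\beta'$ and $\mu=\sqrt{1+\lambda^2}$. The three distributions are

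$$P_{1\to2}=2\mu R^2\,s\,e^{-R^2s^2}\operatorname{erf}\xi,\tag{2.10a}$$

$$P_{1\to4}=2\mu^3R^2\,s\,e^{-R^2s^2}\Big[\operatorname{erf}\xi-\frac{2}{\sqrt\pi}\,\xi e^{-\xi^2}\Big],\tag{2.10b}$$

$$P_{2\to4}=\frac{2\lambda^2\mu^2R}{\sqrt\pi}\,e^{-R^2s^2}\Big[2\xi^2-\sqrt\pi\,\xi e^{-\xi^2}\operatorname{erfi}\xi\Big].\tag{2.10c}$$

Here $\xi=Rs/\lambda$ and

$$\sqrt\pi\,\mu R=\begin{cases}\lambda+\mu^2\operatorname{arccot}\lambda&(1\to2),\\ \lambda-\lambda^3+\mu^4\operatorname{arccot}\lambda&(1\to4),\\ (2+\lambda^2)\mu-\lambda^4\operatorname{arccsch}\lambda&(2\to4).\end{cases}\tag{2.11}$$

The constant called $D$ in Ref. [1] is $R$, $R/(\sqrt2\lambda)$, and $R/\lambda$, respectively. Appendix B identifies Eq. (2.10b) with the Bessel integral given there.

For the proof, split each vector as $y=(y',y'')$, where $y'$ contains the $\beta+1$ coordinates to which $H_\beta$ contributes. Variances add, so $X$ is distributed as $(\mu G',\lambda G'')$, a vector of length $|G|\sqrt{\mu^2-|u''|^2}$. For $Y=X/(2\mu)$ we read off

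$$w(y)=\Big(\frac\mu\lambda\Big)^{\beta'-\beta}e^{-|y''|^2/\lambda^2},\qquad R=\frac{\bar s_{\beta'}}{2\mu}\Big\langle\sqrt{\mu^2-|u''|^2}\Big\rangle.\tag{2.12}$$

Equation (2.4) becomes

$$P_{\beta\to\beta'}=\frac{2R^n}{\Gamma(n/2)}\Big(\frac\mu\lambda\Big)^{\beta'-\beta}s^{\beta'}e^{-R^2s^2}\big\langle e^{-\xi^2|u''|^2}\big\rangle.\tag{2.13}$$

The blocks $(u',u'')$ have dimensions $(2,1)$, $(2,3)$, and $(3,2)$. One of them is always a plane, so (ii) applies and both averages are integrals over $0\le r\le1$:

| Transition | Density of $r$ | $\lvert u''\rvert^2$ | $\langle e^{-\xi^2\lvert u''\rvert^2}\rangle$ | $\langle\sqrt{\mu^2-\lvert u''\rvert^2}\rangle$ |
|---|---|---|---|---|
| $1\to2$ | $1$ | $r^2$ | $\frac{\sqrt\pi}{2\xi}\operatorname{erf}\xi$ | $\frac12(\lambda+\mu^2\operatorname{arccot}\lambda)$ |
| $1\to4$ | $3r^2$ | $r^2$ | $\frac3{4\xi^3}(\sqrt\pi\operatorname{erf}\xi-2\xi e^{-\xi^2})$ | $\frac38(\lambda-\lambda^3+\mu^4\operatorname{arccot}\lambda)$ |
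| $2\to4$ | $3r^2$ | $1-r^2$ | $\frac3{4\xi^3}(2\xi-\sqrt\pi e^{-\xi^2}\operatorname{erfi}\xi)$ | $\frac38[(2+\lambda^2)\mu-\lambda^4\operatorname{arccsch}\lambda]$ |

The fourth column needs at most one integration by parts. The last follows from $r=\mu\sin t$ or $r=\lambda\sinh t$. Substitution gives Eqs. (2.10) and (2.11).

### D. GSE to GUE without self-dual symmetry

#### 1. Joint density of the eigenvalues

Let $H=H_4+\lambda H_2$, where $H_2$ is now a full $4\times4$ GUE matrix. We show that the unordered eigenvalues $\theta_i$ of $M=H/\sqrt{2(2+\lambda^2)}$ have density

$$\frac{(2+\lambda^2)^5}{9\pi^2\lambda^6}\,e^{-\sum_i\theta_i^2}\,\Delta\,\big[h(d_{21})h(d_{43})-h(d_{31})h(d_{42})+h(d_{41})h(d_{32})\big],\tag{2.14}$$

where $d_{ij}=\theta_i-\theta_j$, $\Delta=\prod_{i>j}d_{ij}$, and $h(x)=xe^{-x^2/\lambda^2}$.

*The weight.* Put $\|A\|^2=\operatorname{tr}AA^\dagger$ and $J=\mathbb 1_2\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The duality $A\mapsto JA^TJ^T$ is an isometric involution of the 16-dimensional space of Hermitian matrices. It fixes the six-dimensional space in which $H_4$ lies. In orthonormal coordinates, $H_4$ has variance $2$ in each of these six directions, while $H_2$ has variance $1$ in all sixteen. So $M$ has density $\pi^{-8}e^{-\|M\|^2}w(M)$, with

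$$w(M)=\Big(1+\frac2{\lambda^2}\Big)^5e^{-2\|M_-\|^2/\lambda^2},\qquad M_-=\tfrac12\big(M-JM^TJ^T\big).\tag{2.15}$$

The density $\pi^{-8}e^{-\|M\|^2}$ is that of a pure GUE. It is the law of $V\Theta V^\dagger$, where $V\in\mathrm U(4)$ is Haar distributed and $\Theta=\operatorname{diag}(\theta_i)$ is independent of $V$, with density $\frac{2}{9\pi^2}\Delta^2e^{-\sum_i\theta_i^2}$ [9, Ch. 3]. As in Eq. (2.4), the density we seek is therefore

$$\frac{2}{9\pi^2}\,\Delta^2e^{-\sum_i\theta_i^2}\,\big\langle w(V\Theta V^\dagger)\big\rangle_V.\tag{2.16}$$

*Reduction to one unit vector.* The matrix $K=V^\dagger J\bar V$ is antisymmetric and unitary. For $M=V\Theta V^\dagger$ we have

$$2M_-J=MJ-JM^T=V(\Theta K-K\Theta)V^T,$$

and hence $2\|M_-\|^2=\sum_{i>j}d_{ij}^2|K_{ij}|^2$.

Each row of $K$ has unit length. Adding the squared lengths of rows 1 and 2 and subtracting those of rows 3 and 4 gives $|K_{12}|=|K_{34}|$. In the same way $|K_{13}|=|K_{24}|$ and $|K_{14}|=|K_{23}|$. With $x_k=|K_{1,k+1}|^2$ we obtain

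$$2\|M_-\|^2=x_1q_1+x_2q_2+x_3q_3,\tag{2.17}$$

where $q_1=d_{21}^2+d_{43}^2$, $q_2=d_{31}^2+d_{42}^2$, and $q_3=d_{41}^2+d_{32}^2$.

Replacing $V$ by $V\operatorname{diag}(1,W)$ with $W\in\mathrm U(3)$ preserves Haar measure and multiplies the row $(K_{12},K_{13},K_{14})$ by $\bar W$. This row is thus a uniform unit vector in $\mathbb C^3$. By (iii), $(x_1,x_2,x_3)$ is uniform on the triangle.

*The average.* Set $x_3=1-x_1-x_2$ and integrate the exponential against $2\,dx_1dx_2$. For distinct $q_k$ this gives

$$\Big\langle e^{-\sum_kx_kq_k/\lambda^2}\Big\rangle=2\lambda^4\sum_{k=1}^3\frac{e^{-q_k/\lambda^2}}{\prod_{l\ne k}(q_l-q_k)}.\tag{2.18}$$

Expanding the squares in the $q_k$, we find

$$q_3-q_2=2d_{21}d_{43},\qquad q_3-q_1=2d_{31}d_{42},\qquad q_2-q_1=2d_{41}d_{32}.\tag{2.19}$$

The product of these differences is $8\Delta$, so the $q_k$ are distinct whenever the $\theta_i$ are. The right side of Eq. (2.18) is then $\lambda^4/(2\Delta)$ times the square bracket in Eq. (2.14). Inserting this in Eq. (2.16) proves Eq. (2.14).

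#### 2. The two kinds of spacing

Order the eigenvalues, let $\bar\theta$ be their average, and put $t_i=\theta_{i+1}-\theta_i$. The change of variables has unit Jacobian, and

$$\sum_i\theta_i^2=4\bar\theta^2+\tfrac14\big[(t_1+2t_2+t_3)^2+2t_1^2+2t_3^2\big].$$

Ordering contributes a factor $4!$, and the integral over $\bar\theta$ a factor $\sqrt\pi/2$. The gaps $t_i>0$ therefore have density $CQ$, where $C=\frac43\pi^{-3/2}\lambda^{-6}(2+\lambda^2)^5$ and

$$\begin{aligned}Q(t_1,t_2,t_3)={}&t_1t_2t_3(t_1+t_2)(t_2+t_3)(t_1+t_2+t_3)\,e^{-[(t_1+2t_2+t_3)^2+2t_1^2+2t_3^2]/4}\\&\times\big[h(t_1)h(t_3)-h(t_1+t_2)h(t_2+t_3)+h(t_1+t_2+t_3)h(t_2)\big].\end{aligned}\tag{2.20}$$

The gap $t_1$ is the splitting of a Kramers pair, and $t_3$ has the same law. The gap $t_2$ separates the two pairs. Taking marginals and rescaling by the means $D_j=C\int_{(0,\infty)^3}t_jQ\,d^3t$ gives the last two formulas of Ref. [1],

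$$\begin{aligned}P^1_{4\to2}(s;\lambda)&=CD_1\int_0^\infty\!\!\int_0^\infty dt_2\,dt_3\;Q(D_1s,t_2,t_3),\\ P^2_{4\to2}(s;\lambda)&=CD_2\int_0^\infty\!\!\int_0^\infty dt_1\,dt_3\;Q(t_1,D_2s,t_3).\end{aligned}\tag{2.21}$$

### E. Limiting cases

We record a few consequences, which also serve as checks against Ref. [1].

Spacings are Lipschitz functions of the matrix. As $\lambda\to0$ or $\lambda\to\infty$, the normalized spacings thus converge in distribution to those of $H_\beta$ or $H_{\beta'}$, provided the limiting mean is nonzero. The only exception is the Kramers splitting as $\lambda\to0$. With $t_1=\lambda\tau_1$ and $t_3=\lambda\tau_3$, Eq. (2.20) gives the pointwise limit

$$\lambda^2CQ\;\to\;\frac{128}{3\pi^{3/2}}\;\tau_1^2e^{-\tau_1^2}\;t_2^4e^{-t_2^2}\;\tau_3^2e^{-\tau_3^2}.$$

The right side integrates to one, so the convergence also holds in $L^1$. Up to scale, the three gaps become independent with the GUE, GSE, and GUE surmises.

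In the six two-level cases, the average in Eq. (2.4) is smooth and even in $s$. Hence

$$P(s)=c(\lambda)s^{\beta'}+O(s^{\beta'+2}),\qquad c(\lambda)=\frac{2R^nw(0)}{\Gamma(n/2)}.$$

For the Poisson transitions, $R\sim1/(2\lambda)$ and $w(0)\sim\sqrt\pi\lambda$ as $\lambda\to0$. This gives $c\sim\sqrt\pi/(2\lambda)$, $1/(2\lambda^2)$, and $1/(12\lambda^4)$. For the transitions of Sec. II C, $R\to\bar s_\beta/2$ and $w(0)\sim\lambda^{\beta-\beta'}$. This gives $c\sim\pi/(2\lambda)$, $\pi^2/(12\lambda^3)$, and $256/(3\pi^3\lambda^2)$. All six coefficients agree with Ref. [1], to which we refer for the further asymptotic analysis of the formulas.

## III. Summary

The seven generalized surmises all follow by averaging the weight of the mixed ensemble, taken relative to a pure Gaussian ensemble, over a sphere. Since we start from normalized densities, no normalization integral over a mixed ensemble is needed. The six two-level means follow from the independence of the length and direction of a Gaussian vector.

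The largest saving occurs in the four-level case. There the sphere is the set of possible first rows of an antisymmetric unitary matrix, and the three terms of the Mehta–Pandey density correspond to the three corners of a triangle. This step is special to dimension four, which is the dimension the surmise requires.

## Appendix A: Explicit constants for the Poisson transitions

We evaluate Eq. (2.7), using the conventions of Ref. [12] for special functions.

### 1. GOE

For $n=2$, the vector $\sqrt T\,u$ has density $e^{-|y|^2}/\pi$. Its first coordinate has density $e^{-x^2}/\sqrt\pi$, and so

$$D=\frac1\lambda\int_0^\infty dx\,e^{-x^2}\sqrt{\lambda^2+x^2}=\frac{\sqrt\pi}{2\lambda}\,U\big(-\tfrac12,0,\lambda^2\big).\tag{A1}$$

The last step is the substitution $x^2=\lambda^2t$ in the representation

$$U(-\tfrac12,0,z)=\frac z{\sqrt\pi}\int_0^\infty dt\,e^{-zt}\,t^{-1/2}(1+t)^{1/2}$$

of the Tricomi function [12, Eqs. (13.1.29), (13.2.5)].

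### 2. GUE

Let $F(y)=e^{y^2}\operatorname{erfc}y=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2-2yt}dt$. For $v>0$, the variable $\sqrt{\lambda^2+Tv^2}$ exceeds $\lambda+v^2x$ with probability $e^{-2\lambda x-v^2x^2}$. Therefore

$$\big\langle\sqrt{\lambda^2+Tv^2}\big\rangle_T=\lambda+v^2\int_0^\infty dx\,e^{-2\lambda x-v^2x^2}=\lambda+\frac{\sqrt\pi}2\,vF(\lambda/v).\tag{A2}$$

For $n=3$, $v=|u_1|$ is uniform on $[0,1]$. Substitute $y=\lambda/v$ and integrate by parts, using $F'=2yF-2/\sqrt\pi$:

$$D=\frac2{\sqrt\pi}+\lambda\int_\lambda^\infty\frac{F(y)}{y^3}\,dy=\frac1{\sqrt\pi}+\frac{F(\lambda)}{2\lambda}+\lambda\int_\lambda^\infty\frac{F(y)}y\,dy.$$

We claim that

$$\int_\lambda^\infty\frac{F(y)}y\,dy=-\frac12\operatorname{Ei}(\lambda^2)+\frac2{\sqrt\pi}\sum_{k\ge0}\frac{\lambda^{2k+1}}{(2k+1)(3/2)_k}.$$

The derivatives agree, since $e^{\lambda^2}\operatorname{erf}\lambda=\frac2{\sqrt\pi}\sum_k\lambda^{2k+1}/(3/2)_k$. To fix the constant, write the left side as $\frac2{\sqrt\pi}\int_0^\infty e^{-t^2}E_1(2\lambda t)\,dt$. We have $0\le E_1(x)+\gamma+\ln x\le x$ and $\frac2{\sqrt\pi}\int_0^\infty e^{-t^2}\ln(2t)\,dt=-\gamma/2$, where $\gamma$ is Euler's constant. The left side is thus $-\gamma/2-\ln\lambda+O(\lambda)$ as $\lambda\to0$. So is the right side, because $\operatorname{Ei}(x)=\gamma+\ln x+O(x)$. This proves the claim, and hence

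$$D=\frac1{\sqrt\pi}+\frac{e^{\lambda^2}\operatorname{erfc}\lambda}{2\lambda}-\frac\lambda2\operatorname{Ei}(\lambda^2)+\frac{2\lambda^2}{\sqrt\pi}\,{}_2F_2\big(\tfrac12,1;\tfrac32,\tfrac32;\lambda^2\big).\tag{A3}$$

### 3. GSE

The function $\phi(t)=e^{-t^2}+\sqrt\pi\,t\operatorname{erf}t$ satisfies $\phi(0)=1$, $\phi'(0)=0$, and $\phi''=2e^{-t^2}$. Two integrations by parts turn Eq. (A2) into $2\lambda^2\int_0^\infty e^{-2\lambda x}\phi(vx)\,dx$. For $n=5$, $v=|u_1|$ has density $\frac32(1-v^2)$, so

$$D=\frac\lambda{2\sqrt\pi}\int_0^\infty dx\,e^{-2\lambda x}\,\frac{N(x)}{x^3},\tag{A4}$$

where

$$N(x)=16\int_0^x(x^2-t^2)\phi(t)\,dt=(4x^3+2x)e^{-x^2}+\sqrt\pi\,(4x^4+4x^2-1)\operatorname{erf}x.$$

The last equality holds because both expressions vanish at $0$ and have derivative $16x^2e^{-x^2}+\sqrt\pi(16x^3+8x)\operatorname{erf}x$.

Equations (A1), (A3), and (A4) are the constants of Ref. [1].

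## Appendix B: Bessel form of the GOE to GSE result

Take the average in Eq. (2.13) first at fixed $x=|u_1|$, which has density $\frac32(1-x^2)$. The other four coordinates are uniform on a sphere of radius $\sqrt{1-x^2}$. Their angle $\varphi\in[0,\pi]$ with the $u_2$ axis has density $(1-\cos2\varphi)/\pi$. With $D=R/(\sqrt2\lambda)$ and $z=(1-x^2)D^2s^2$, we have $\xi^2|u''|^2=z(1-\cos2\varphi)$. The average over $\varphi$ is therefore $e^{-z}[I_0(z)-I_1(z)]$, and

$$P_{1\to4}=\frac{2^{9/2}}{\sqrt\pi}\lambda^2\mu^3D^5\,s^4e^{-(1+2\lambda^2)D^2s^2}\int_0^1dx\,(1-x^2)\,e^{(xDs)^2}\big[I_0(z)-I_1(z)\big].\tag{B1}$$

This is the form in Ref. [1]. It equals Eq. (2.10b), since both evaluate Eq. (2.13).
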